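# A Direct Proof of the Mean Squared Error Theorem for the Kullback–Leibler Integrated Cox Model

Claude

*Autonomous unpublished manuscript*

**Summary.** A small survival cohort can borrow from a published risk score through a Kullback–Leibler penalty on the Cox partial likelihood (CoxKL). The main theorem of Wang et al. (2023) says that some positive penalty weights $\eta$ lower the asymptotic mean squared error (aMSE), however different the two populations are, and it locates the best weight. We give a short, self-contained proof. The CoxKL estimator is the point where the ordinary Cox score equals a fixed fraction of its value at the external coefficients. One contraction argument solves this equation, and the theorem reduces to the shape of a parabola. Under the published variance factor $(1+\eta)^{-1}$ we recover the published optimal weight, which must be read as infinite when its denominator is not positive. The sampling variance carries the factor $(1+\eta)^{-2}$, and the same proof gives the theorem for that factor, with a different optimal weight.

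**Key words:** Asymptotic mean squared error; Cox model; Data integration; Kullback–Leibler information; Shrinkage.

## 1. Introduction

A Cox model fitted to a small cohort is noisy, while coefficients published for a larger population may be biased for that cohort. Polygenic hazard scores trained in one ancestry group and used in another are a typical case. Any method that combines the two sources has to decide how much external bias to accept in return for lower variance.

This paper concerns the CoxKL method of Wang et al. (2023), which subtracts $\eta$ times a Kullback–Leibler (KL) divergence from the log-partial likelihood. Their Theorem 1 states that a range of $\eta>0$ improves on the internal estimator in aMSE. It adds that the aMSE always decreases in $\eta$ when the external coefficients are correct, and otherwise decreases up to an explicit $\eta^*$ and then increases. Their route introduces the maximizer of the expected penalized objective, establishes root-$n$ consistency for that target by general Cox model theory, and derives a normal limit around it for $\eta=O(n^{-1/2})$. The arXiv text does not print the proofs, and we have not seen its Supporting Information, so our comparison is with this route. We know of no other proof.

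Results of this kind go back to the existence theorem for ridge regression (Hoerl and Kennard, 1970). The closest precedent is Hector and Martin (2022), who prove that a KL penalty improves the mean squared error in generalized linear models, again by way of a population maximizer. For a Bayesian Cox model with a KL-based prior and homogeneous populations, Jeon et al. (2026, Theorem 2.1) show that the inverse curvature overstates the sampling variance. That distinction also matters here.

Our proof is simpler in three respects: (1) it expands at the true parameter, so the population maximizer is never introduced; (2) a single contraction gives existence, uniqueness, consistency, rate and expansion; and (3) all the probability concerns the unpenalized Cox model, and needs only the law of large numbers, the central limit theorem for independent summands, and the variance formula for counting-process integrals. It also dispenses with one regularity condition and with the restriction $\eta=O(n^{-1/2})$.

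Section 2 fixes notation and Section 3 rewrites the estimating equation. Section 4 states the results and matches them to the published theorem. Section 5 shows by example why that theorem needs the qualifications noted in the Summary, and Section 6 discusses scope. All proofs appear in the Supporting Information at the end.

## 2. Notation and Model Setup

### 2.1 The internal cohort

Subject $i=1,\dots,n$ has covariates $Z_i\in\mathbb R^p$, with $p$ fixed, and an event time $T_i$ with hazard $\lambda_0(t)\exp(Z_i^\top\beta_0)$. The censoring time $C_i$ is independent of $T_i$ given $Z_i$. We observe $Z_i$, $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. With $Y_i(t)=I(X_i\ge t)$, the risk set at time $t$ carries the probabilities

$$
\pi_i(t;\beta)=\frac{Y_i(t)\exp(Z_i^\top\beta)}{\sum_{l}Y_l(t)\exp(Z_l^\top\beta)} .
$$

Let $\bar Z(t;\beta)$ and $V(t;\beta)$ be the mean and covariance of the covariates under these probabilities, set to zero if the risk set is empty. The log-partial likelihood $\ell(\beta)=\sum_i\delta_i\log\pi_i(X_i;\beta)$ has gradient $nU(\beta)$ and Hessian $-nH(\beta)$, where

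$$
U(\beta)=\frac1n\sum_{i}\delta_i\{Z_i-\bar Z(X_i;\beta)\},\qquad
H(\beta)=\frac1n\sum_{i}\delta_iV(X_i;\beta).
$$

Norms are Euclidean for vectors and operator norms for matrices.

### 2.2 The external coefficients

As in the theorem of Wang et al. (2023), the external risk score is $Z_i^\top\tilde\beta$. The published vector $\tilde\beta$ is treated as nonrandom and may have zero entries. Heterogeneity is measured by $\Delta=\beta_0-\tilde\beta$.

## 3. Proposed Approach

### 3.1 The CoxKL objective

The CoxKL estimator $\hat\beta(\eta)$ maximizes

$$
\ell_\eta(\beta)=\ell(\beta)-\eta D(\beta),\qquad
D(\beta)=\sum_i\delta_i\sum_{l:\,X_l\ge X_i}\pi_l(X_i;\tilde\beta)\log\frac{\pi_l(X_i;\tilde\beta)}{\pi_l(X_i;\beta)} .
$$

The internal estimator is $\hat\beta=\hat\beta(0)$. If the maximizer fails to exist or to be unique, the estimator may be given any value. We use the increasing reparametrization

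$$
w=\eta/(1+\eta)\in[0,1).
$$

### 3.2 Reduction to the ordinary Cox score

**Proposition 1.** *The function $\ell_\eta$ is concave, with gradient $n(1+\eta)U_\eta(\beta)$ and Hessian $-n(1+\eta)H(\beta)$, where*

$$
U_\eta(\beta)=U(\beta)-wU(\tilde\beta). \tag{1}
$$

*Moreover, with $\bar H=\int_0^1H(\tilde\beta+u\Delta)\,du$,*

$$
U_\eta(\beta_0)=(1-w)U(\beta_0)-w\bar H\Delta. \tag{2}
$$

*Remark 1.* Equation (1) rearranges the score given by Wang et al. (2023), and Hector and Martin (2022, Section 2.2) have an analogue for generalized linear models. In this form the penalty only moves the right-hand side of the Cox score equation from $0$ to $wU(\tilde\beta)$. Equation (2) then separates the noise from the bias exactly.

## 4. Theoretical Properties

Let $s^{(0)}(t;\beta)=E\{Y_1(t)\exp(Z_1^\top\beta)\}$. Let $\bar z(t;\beta)$ and $v(t;\beta)$ be the mean and covariance of $Z_1$ under the law reweighted by $Y_1(t)\exp(Z_1^\top\beta)/s^{(0)}(t;\beta)$, set to zero if $s^{(0)}(t;\beta)=0$. Define

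$$
h(\beta)=E\{\delta_1v(X_1;\beta)\}=\int v(t;\beta)\,s^{(0)}(t;\beta_0)\,\lambda_0(t)\,dt,\qquad h_0=h(\beta_0).
$$

We assume the following.

- **(A1)** The $(X_i,\delta_i,Z_i)$ are independent and identically distributed, $X_i\le\tau$ almost surely, and $\int_0^\tau\lambda_0(t)\,dt<\infty$.
- **(A2)** The covariates are bounded.
- **(A3)** The matrix $h_0$ is positive definite.

These follow from conditions (C1)–(C4) and (C6) of Wang et al. (2023), with their covariate bound (C3) read as two-sided. Their condition (C5) is not needed.

**Lemma 1.** *Under (A1)–(A3), $h$ is continuous and positive definite on $\mathbb R^p$, $H\to h$ in probability uniformly on compact sets, and $n^{1/2}U(\beta_0)\to_d N(0,h_0)$.*

Lemma 1 involves neither $\eta$ nor $\tilde\beta$. It is classical in substance (Tsiatis, 1981; Andersen and Gill, 1982), and we include a proof to keep the argument self-contained. Now put

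$$
\bar h=\int_0^1h(\tilde\beta+u\Delta)\,du,\qquad b=h_0^{-1}\bar h\Delta,\qquad B=\|b\|^2,\qquad \sigma^2=\operatorname{trace}(h_0^{-1}),
$$

and define two criteria of the form variance plus squared bias:

$$
R_j(\eta)=\frac{\sigma^2}{n(1+\eta)^j}+\frac{\eta^2B}{(1+\eta)^2},\qquad j=1,2. \tag{3}
$$

Adapting Shao (2003, Section 2.5.2), call a positive sequence $R$ an aMSE of $\hat\beta(\eta)$ if $R^{-1/2}\{\hat\beta(\eta)-\beta_0\}$ is bounded in probability and each of its subsequential limits in distribution, $W$, satisfies $E\|W\|^2=1$.

**Lemma 2.** *Assume (A1)–(A3). Let $\eta\ge0$ and $\tilde\beta$ be nonrandom and possibly depend on $n$, with $\tilde\beta$ bounded and $w\Delta\to0$. Then $\ell_\eta$ has a unique maximizer with probability tending to one, and*

$$
\hat\beta(\eta)-\beta_0=(1-w)h_0^{-1}U(\beta_0)-wb+o_p\{R_2(\eta)^{1/2}\}. \tag{4}
$$

*Consequently $R_2(\eta)$ is an aMSE of $\hat\beta(\eta)$. If $\eta\to0$, so is $R_1(\eta)$.*

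Lemma 2 covers any fixed $\Delta$ with $\eta\to0$, and any $\eta$ with $\Delta\to0$. In particular, $R_1(0)=R_2(0)=\sigma^2/n$ is the aMSE of $\hat\beta$. For fixed $\eta$ and $\Delta=n^{-1/2}d$ we have $\bar h\to h_0$, so

$$
n^{1/2}\{\hat\beta(\eta)-\beta_0\}\to_d N\{-wd,\;(1+\eta)^{-2}h_0^{-1}\}. \tag{5}
$$

Wang et al. (2023) do not display a formula for their aMSE. The variance in their Lemma 2 carries the factor $(1+\eta)^{-1}$, as does the inverse Hessian in Proposition 1. Adding the squared bias from (4) gives $R_1$. We take this to be their criterion, and it reproduces their $\eta^*$. The theorem treats both criteria, with the conventions $x_+=\max(x,0)$ and $\sigma^2/0=\infty$.

**Theorem 1.** *Assume (A1)–(A3). For every $n$, every $\tilde\beta$ and $j=1,2$, the following hold.*

*(i) The inequality $R_j(\eta)<R_j(0)$ holds exactly on the nonempty range $0<\eta<j\sigma^2/(nB-\sigma^2)_+$.*

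*(ii) If $\Delta=0$, then $R_j$ is strictly decreasing on $[0,\infty)$.*

*(iii) If $\Delta\ne0$, then $B>0$, and $R_j$ is strictly decreasing on $[0,\eta_j^*)$ and strictly increasing on $[\eta_j^*,\infty)$, where*

$$
\eta_1^*=\frac{\operatorname{trace}(h_0^{-1})}{\{2n\Delta^\top\bar h^\top h_0^{-2}\bar h\Delta-\operatorname{trace}(h_0^{-1})\}_+},\qquad
\eta_2^*=\frac{\operatorname{trace}(h_0^{-1})}{n\Delta^\top\bar h^\top h_0^{-2}\bar h\Delta}.
$$

The case $j=1$ gives all three assertions of Theorem 1 of Wang et al. (2023), and it identifies the whole range of improvement. The case $j=2$ gives the same assertions for the sampling variance. By (i), the published criterion is conservative: every weight that improves $R_1$ also improves $R_2$.

*Remark 2.* The published formula has $h(c)$ in place of $\bar h$, where $c$ lies between $\beta_0$ and $\tilde\beta$ and solves $H(c)\Delta=\bar H\Delta$. For $p>1$ the mean value theorem does not guarantee such a point, which is why we use the average. When $c$ exists, Lemma 1 gives $h(c)\Delta=\bar h\Delta+o_p(\|\Delta\|)$, so either matrix can be used in (4). The proof of Theorem 1 uses only that $\bar h$ is nonsingular, so it holds word for word with $h(c)$. It also holds with the matrix printed in their (C6), which has $s^{(0)}(t;\beta)$ where the limit of $H(\beta)$ has $s^{(0)}(t;\beta_0)$.

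## 5. Example

Let $Z_i=\pm1$ with equal probability, $\beta_0=0$, $\lambda_0=1$ and $C_i=\log2$. Half of the subjects fail on average, and $X_i$ is independent of $Z_i$. Hence $h(\beta)=\tfrac12\operatorname{sech}^2\beta$, $\sigma^2=2$ and $b=\tanh\Delta$. Take $\Delta=n^{-1/2}d$, so that $nB\to d^2$.

First let $d=1/2$. The printed formula for $\eta^*$, which lacks the positive part, tends to $-4/3$. Read literally, the published theorem would then say that the aMSE increases on all of $[0,\infty)$, contradicting its own first assertion. The positive part in $\eta_1^*$ is therefore necessary.

Next let $d=2$. By (5), the limit law has second moment $(2+4\eta^2)/(1+\eta)^2$. The published weight tends to $1/3$, where this equals $11/8$. The second moment keeps falling until $\eta=1/2$, the limit of $\eta_2^*$, where it equals $4/3$. So the published turning point is correct for $R_1$, but not in general for the second moment of the limit law.

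## 6. Discussion

The aMSE theorem for CoxKL rests on one feature of the method: the penalty shifts the ordinary score equation without changing its derivative. The contraction in the proof of Lemma 2 therefore has the same Jacobian for every $\eta$ and $\tilde\beta$, and no separate large-sample theory for the penalized objective is required.

Like the published result, Theorem 1 compares leading-order criteria. When $\Delta=0$ or $\Delta=n^{-1/2}d$, its conclusions for $R_2$ are visible in the limit law (5). For fixed $\Delta\neq0$, the best weights are of order $n^{-1}$ and the gain in (3) is of order $n^{-2}$. This is finer than a first-order expansion resolves, and we make no claim about exact finite-sample risks. When $\eta>0$ and $\Delta\ne0$ are both fixed, Lemma 2 does not apply, and $-wb$ is the bias of the linearization at $\beta_0$, given in (7) below. The factor $h^{-2}(\beta_0)$ in the published $\eta^*$ reflects the same linearization.

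## Supporting Information

### A. Proof of Proposition 1

For $l$ in the risk set, $\nabla\log\pi_l(t;\beta)=Z_l-\bar Z(t;\beta)$. Hence

$$
\nabla D(\beta)=\sum_i\delta_i\{\bar Z(X_i;\beta)-\bar Z(X_i;\tilde\beta)\}=n\{U(\tilde\beta)-U(\beta)\},
$$

which gives (1). The Jacobian of $U$ is $-H$, and $H$ is positive semidefinite, so the Hessian formula and concavity follow. Integrating along the segment from $\tilde\beta$ to $\beta_0$ gives $U(\tilde\beta)=U(\beta_0)+\bar H\Delta$, and hence (2). ∎

### B. Proof of Lemma 1

*Convergence of $H$.* Fix $\beta$. Almost surely $s^{(0)}(X_1;\beta)>0$. Condition on subject 1 and apply the strong law to the other subjects. Bounded convergence then gives

$$
E\|\bar Z(X_1;\beta)-\bar z(X_1;\beta)\|^2\to0,\qquad E\|V(X_1;\beta)-v(X_1;\beta)\|\to0. \tag{6}
$$

By exchangeability, $H(\beta)-n^{-1}\sum_i\delta_iv(X_i;\beta)\to0$ in mean. The law of large numbers now gives $H(\beta)\to_p h(\beta)$. The derivatives of $V$ and $v$ in $\beta$ are third central moments of bounded covariates. Thus $H$ and $h$ share a nonrandom Lipschitz constant that is free of $n$, and a finite net makes the convergence uniform on any compact set.

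*Positivity.* For fixed $t$, the reweighted laws have the same null sets for all $\beta$. The variance $a^\top v(t;\beta)a$ vanishes exactly when $a^\top Z_1$ is almost surely constant under these laws, a condition free of $\beta$. So $a^\top h(\beta)a=0$ implies $a^\top h_0a=0$, and then $a=0$ by (A3).

*The score.* Let $M_i(t)=\delta_iI(X_i\le t)-\int_0^tY_i(u)\exp(Z_i^\top\beta_0)\lambda_0(u)\,du$. We use the standard variance formula (Andersen et al., 1993, Section II.4). For bounded predictable vector processes $G_i$, the sum $\sum_i\int_0^\tau G_i\,dM_i$ has mean zero and covariance

$$
\sum_iE\int_0^\tau G_iG_i^\top\,Y_i\exp(Z_i^\top\beta_0)\lambda_0\,dt=\sum_iE\{\delta_iG_i(X_i)G_i(X_i)^\top\}.
$$

Evaluate $\bar Z$ and $\bar z$ at $\beta_0$. Since $\sum_i(Z_i-\bar Z)Y_i\exp(Z_i^\top\beta_0)=0$ at every $t$,

$$
n^{1/2}U(\beta_0)=n^{-1/2}\sum_i\int_0^\tau(Z_i-\bar z)\,dM_i+n^{-1/2}\sum_i\int_0^\tau(\bar z-\bar Z)\,dM_i .
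$$

The second term has mean squared norm $E\{\delta_1\|\bar z(X_1)-\bar Z(X_1)\|^2\}$, which tends to zero by (6). The summands in the first term are independent and identically distributed, with mean zero and covariance $h_0$. The ordinary central limit theorem completes the proof. ∎

### C. Proof of Lemma 2

We use the contraction from the usual proof of the inverse function theorem, a theorem that Foutz (1977) applied to likelihood equations.

Write $r=R_2(\eta)^{1/2}$, so that $r^2=(1-w)^2\sigma^2/n+w^2\|b\|^2$. Apply Lemma 1 on a closed ball containing $\beta_0$ and every $\tilde\beta$. It shows that $\bar H-\bar h=o_p(1)$ and that the eigenvalues of $\bar h$ stay in a compact subset of $(0,\infty)$. Thus $\|b\|$ and $\|\Delta\|$ are within constant factors of each other, and $w\|\Delta\|=O(r)$. By (2),

$$
x:=h_0^{-1}U_\eta(\beta_0)=(1-w)h_0^{-1}U(\beta_0)-wb+o_p(r)=O_p(r). \tag{7}
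$$

So far $\eta$ is arbitrary. The hypothesis $w\Delta\to0$ now gives $r\to0$, so $x=o_p(1)$.

Let $\mathcal B$ be the closed ball of radius $2\|x\|$ about $\beta_0$, and let $F(\beta)=\beta+h_0^{-1}U_\eta(\beta)$. Then $F(\beta_0)=\beta_0+x$, and $F$ has Jacobian $I-h_0^{-1}H(\beta)$. By Lemma 1,

$$
\varepsilon:=\sup_{\beta\in\mathcal B}\|I-h_0^{-1}H(\beta)\|=o_p(1).
$$

The map $F$ is $\varepsilon$-Lipschitz on $\mathcal B$, so

$$
\|F(\beta)-\beta_0-x\|\le2\varepsilon\|x\|\qquad(\beta\in\mathcal B). \tag{8}
$$

On the event $\varepsilon\le1/2$, $F$ is therefore a contraction of $\mathcal B$ into itself. Its fixed point is a zero of $U_\eta$. At that point $H$ is nonsingular, because $\varepsilon<1$, and hence positive definite. The fixed point is thus a strict local maximizer of the concave function $\ell_\eta$, and so it is the unique global maximizer $\hat\beta(\eta)$. Substituting it in (8) gives $\hat\beta(\eta)-\beta_0=x+o_p(r)$. Together with (7), this is (4).

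Any subsequence has a further subsequence along which $(1-w)/(n^{1/2}r)\to\alpha$ and $wb/r\to g$, and necessarily $\alpha^2\sigma^2+\|g\|^2=1$. Along it, (4) and Lemma 1 give $r^{-1}\{\hat\beta(\eta)-\beta_0\}\to_dN(-g,\alpha^2h_0^{-1})$, a law with mean squared norm one. Hence $R_2$ is an aMSE. The claim for $R_1$ follows from $R_2\le R_1\le(1+\eta)R_2$. ∎

### D. Proof of Theorem 1

By Lemma 1, $\bar h$ is positive definite, so $B=0$ if and only if $\Delta=0$. Also $\sigma^2>0$. In terms of $w$, definition (3) reads

$$
nR_j=\sigma^2-j\sigma^2w+q_jw^2,\qquad q_1=nB,\quad q_2=nB+\sigma^2 .
$$

For $\eta>0$, the difference $R_j(\eta)-R_j(0)$ has the sign of

$$
(1+\eta)(q_jw-j\sigma^2)=\eta(nB-\sigma^2)-j\sigma^2,
$$

which proves (i). Since $dw/d\eta>0$, the derivative $R_j'(\eta)$ has the sign of

$$
(1+\eta)(2q_jw-j\sigma^2)=
\begin{cases}
\eta(2nB-\sigma^2)-\sigma^2, & j=1,\\
2(\eta\, nB-\sigma^2), & j=2.
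\end{cases}
$$

If $B=0$, both expressions are negative for all $\eta\ge0$, which proves (ii). If $B>0$, the $j$th expression is negative for $0\le\eta<\eta_j^*$ and positive for $\eta>\eta_j^*$, which proves (iii). ∎
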